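# Explicit Shifts for Which Incomplete Cholesky Factorization Improves on the Jacobi Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be symmetric positive definite and not diagonal. Manteuffel proved that a shifted incomplete Cholesky factorization that retains the nonzero positions of $A$ gives a smaller condition number than the Jacobi splitting once the shift $\alpha$ exceeds some unspecified value. This paper gives that value explicitly. If $A$ has at most $d$ off-diagonal nonzeros in each row, then every $\alpha\ge 3d$ suffices, and the condition number increases strictly for $\alpha\ge 6d$, whatever the order and the condition of $A$. Two finer bounds are proved, together with an estimate of the gain over Jacobi. Examples show that the worst-case order of the shift is correct, even when no fill-in is allowed, and that the leading constants in one of the finer bounds cannot be improved.

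## 1. Introduction

Large sparse positive definite systems are often solved by conjugate gradients with the incomplete Cholesky preconditioner of Meijerink and van der Vorst [10]. For a general positive definite matrix the factorization can meet a nonpositive pivot. The usual remedy, due to Manteuffel [9], is to multiply the diagonal by $1+\alpha$ before factoring. As $\alpha\to\infty$ the preconditioner tends, up to a scalar, to the diagonal of $A$. It is therefore natural to ask which shifts give something better than this Jacobi splitting.

Let $K(\alpha)$ be the condition number of the preconditioned matrix, and suppose that the factorization retains the nonzero positions of a nondiagonal $A$. The main theorem of [9], Theorem 5.1, states that there is an $\alpha_u$ beyond which $K(\alpha)$ increases strictly to its Jacobi value. It also states that each eigenvalue whose Jacobi limit differs from 1 eventually approaches that limit monotonically, from the side of 1. The proof is an expansion about $\alpha=\infty$ and gives no value for $\alpha_u$.

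The explicit shifts known for general positive definite matrices concern the existence of the factorization. The pivots are positive when the shifted matrix is an H-matrix [9, Corollary 3.3], and Lin and Moré [7] used this to bound the shift in terms of the number of nonzeros in a column. Scott and Tůma [12] review later work and analyze the effect of rounding. We know of no earlier bound for $\alpha_u$. The H-matrix condition does not supply one, since we will see that $\alpha_u$ is unbounded even on strictly diagonally dominant matrices.

Scale $A$ to the form $I-B$ with unit diagonal, and let $\lambda_1$ and $\lambda_N$ be its extreme eigenvalues. The results involve the following quantities:

- $s=\lambda_N-\lambda_1$;
- $\rho$, the spectral radius of $|B|=(|b_{ij}|)$;
- $\beta$, the largest Euclidean length of a row of $B$;
- $d$, the largest number of nonzeros in a row of $B$;
- $m$, the largest number of structural nonzeros in a row of the product of the incomplete factors.

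Put

$$\alpha_*=\min\Bigl\{\frac{\rho^2}{s}+2\rho,\ \ 20\beta\sqrt m\Bigr\}.\tag{1.1}$$

This number is less than both $3d$ and $20\sqrt{m\lambda_N}$. Under Manteuffel's hypotheses we show that every $\alpha\ge\alpha_*$ improves on Jacobi, by an explicit amount, and that one may take $\alpha_u=2\alpha_*$.

Section 2 fixes the notation. In Section 3 the discarded part of the factorization is expanded as a sum over walks, which leads to the first number in (1.1). Section 4 gives the estimate behind the second. The main theorem is proved in Section 5, where the comparison with Jacobi is also extended to some factorizations that discard entries of $A$. Section 6 shows that $\min\{d,\sqrt{m\lambda_N}\}$ is the true worst-case order of the threshold. It also shows that the leading terms $\rho^2/s$ for improvement and $2\rho^2/s$ for monotonicity have the best possible constants as $\rho/s\to\infty$.

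Arithmetic is exact throughout. Splittings are compared by their eigenvalues and condition numbers. A smaller condition number improves the standard error bound for conjugate gradients, but need not reduce the number of steps for a particular right-hand side [2].

## 2. The Shifted Factorization

The preconditioned spectrum is invariant under diagonal scaling [9, Lemma 4.1]. We therefore assume that $A=I-B$ is positive definite of order $N$, where $B\ne0$ is symmetric with zero diagonal. The eigenvalues $\lambda_1\le\dots\le\lambda_N$ of $A$ are then those of the Jacobi splitting, whose condition number is $K(A)=\lambda_N/\lambda_1$.

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Absolute values of matrices and inequalities between matrices are taken entrywise. For real symmetric $T$, let $\operatorname{spr}T$ be its largest eigenvalue minus its smallest. This is a seminorm, and $\operatorname{spr}T\le2\|T\|$. If $T$ has zero diagonal, then 0 lies between its extreme eigenvalues, so $\|T\|\le\operatorname{spr}T$. In particular,

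$$\lambda_1<1<\lambda_N\le1+\rho,\qquad \|B\|\le s\le2\rho.\tag{2.1}$$

**LEMMA 2.1.** *We have $\beta^2\le(1-\lambda_1)(\lambda_N-1)$, $\ \rho\le\beta\sqrt d$, $\ \rho<d$, and $\rho^2/s<d$.*

*Proof.* The matrix $(A-\lambda_1I)(\lambda_NI-A)$ is positive semidefinite. Its $i$th diagonal entry is $(1-\lambda_1)(\lambda_N-1)-\sum_jb_{ij}^2$. This gives the first inequality, which is the variance bound of [1]. Next, $\rho$ is at most the largest row sum of $|B|$. That sum is at most $\beta\sqrt d$, and it is less than $d$ because $|b_{ij}|<1$. Finally, $\rho^2\le d\beta^2<ds$. □

Let $G$ be a symmetric set of index pairs containing the diagonal. As in [9], it is called the *nonzero set* of the factorization. Let $\bar G$ consist of the pairs $(i,j)$ such that $(i,k),(j,k)\in G$ for some $k\le\min(i,j)$. Then $G\subseteq\bar G$, and $m$ is defined as the largest number of pairs in a row of $\bar G$.

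Put $\tau=1+\alpha$, where $\alpha>-1$. The incomplete factorization of $A+\alpha I=\tau I-B$ is defined, for $j=1,\dots,N$, by

$$
\begin{aligned}
f_{ij}&=\sum_{k<j}\frac{e_{ik}e_{jk}}{\sigma_k}\quad(i\ge j),\qquad \sigma_j=\tau-f_{jj},\\
e_{ij}&=\begin{cases}b_{ij}+f_{ij},&(i,j)\in G,\\0,&(i,j)\notin G,\end{cases}\qquad(i>j).
\end{aligned}\tag{2.2}
$$

It is *positive* if all the pivots $\sigma_j$ are positive. Let $E=(e_{ij})$ be strictly lower triangular, $\Sigma=\operatorname{diag}(\sigma_j)$, and $F=E\Sigma^{-1}E^T=(f_{ij})$. The matrix $F$ vanishes outside $\bar G$. The product of the factors is

$$H=(\Sigma-E)\Sigma^{-1}(\Sigma-E)^T=A+\alpha I+R,\tag{2.3}$$

where $R$ is zero on $G$ and equals $B+F$ outside $G$. The preconditioner of [9] is $M(\alpha)=H/\tau$.

For a positive factorization, let $\mu_1(\alpha)\le\dots\le\mu_N(\alpha)$ be the eigenvalues of $M(\alpha)^{-1}A$, so that $K(\alpha)=\mu_N(\alpha)/\mu_1(\alpha)$. If $z$ and $z'$ are unit eigenvectors of $A$ for $\lambda_1$ and $\lambda_N$, their Rayleigh quotients give

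$$K(\alpha)\ge K(A)\,\frac{z^THz}{z'^THz'}.\tag{2.4}$$

## 3. Expansion of the Remainder

A *walk* of length $n$ from $i$ to $j$ is a sequence of indices $i=i_0,i_1,\dots,i_n=j$. Its *weight* is $\tau^{-n}b_{i_0i_1}\cdots b_{i_{n-1}i_n}$. For complex $\tau$ with $|\tau|>\rho$, the sum of the weights of all walks converges absolutely. The description of fill-in by paths is classical [11], and sums over subsets of walks were used in [8] to analyze Gaussian belief propagation. We apply these ideas to (2.2).

**LEMMA 3.1.** *Let $G$ be any nonzero set, and let $\tau$ be complex with $|\tau|>\rho$. Then no pivot vanishes, and the factorization is positive if $\tau$ is real and positive. Moreover, $f_{ij}/\tau$ is the total weight of a set $\mathcal W_{ij}$ of walks from $i$ to $j$. This set does not depend on $\tau$. Its members have length at least 2, and their interior indices are less than $\min(i,j)$.*

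*Proof.* We use induction on the column $j$. Suppose that the sets $\mathcal W_{ik}$, $i\ge k$, have been constructed for a column $k$. Concatenating members of $\mathcal W_{kk}$ gives pairwise distinct walks, because the pieces can be recovered by cutting at the visits to $k$. If $a$ is the total absolute weight of $\mathcal W_{kk}$, it follows that $\sum_na^n<\infty$. Hence $|f_{kk}/\tau|\le a<1$. This proves the assertions about $\sigma_k$. It also shows that $\tau/\sigma_k=\sum_{n\ge0}(f_{kk}/\tau)^n$ is the total weight of these concatenations, the empty one included.

For $i>k$, let $\mathcal E_{ik}$ consist of $\mathcal W_{ik}$ and the one-step walk $(i,k)$ if $(i,k)\in G$, and let it be empty otherwise. Its total weight is $e_{ik}/\tau$. For $i\ge j$ we have

$$\frac{f_{ij}}\tau=\sum_{k<j}\frac{e_{ik}}\tau\cdot\frac\tau{\sigma_k}\cdot\frac{e_{jk}}\tau .$$

The $k$th term is the total weight of the walks formed from a member of $\mathcal E_{ik}$, any number of members of $\mathcal W_{kk}$, and a reversed member of $\mathcal E_{jk}$. Such a walk determines $k$ as its largest interior index, and it determines the pieces by its visits to $k$. No walk is counted twice, so these walks form the required set $\mathcal W_{ij}$. □

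Collecting walks by length, we obtain

$$R=\sum_{n\ge1}\tau^{1-n}R_n,\qquad|\tau|>\rho,\tag{3.1}$$

where each $R_n$ is real and symmetric. The matrix $R_1$ is the part of $B$ outside $G$. If $G$ includes the nonzero set of $A$, then $R_1=0$ and

$$(R_2)_{ij}=\sum_{k<\min(i,j)}b_{ik}b_{kj},\qquad(i,j)\notin G.\tag{3.2}$$

**COROLLARY 3.2.** *For every $n\ge1$,*

$$\|R_n\|\le\rho^n,\qquad\operatorname{spr}R_n\le\rho^n+\tfrac12s\rho^{n-1}.$$

*Proof.* An entry of $R_n$ is a sum of some of the products that make up the same entry of $B^n$. Thus $|R_n|\le|B|^n$. In $R_n-\frac12B^n$ each product has coefficient $\pm\frac12$, so

$$\bigl|R_n-\tfrac12B^n\bigr|\le\tfrac12|B|^n,\qquad \operatorname{spr}\bigl(R_n-\tfrac12B^n\bigr)\le\rho^n .$$

It remains to note that $\operatorname{spr}B^n\le(1-\lambda_1)^n+(\lambda_N-1)^n\le s\rho^{n-1}$. □

Subtracting $\frac12B^n$ saves a factor of 2 in the leading term. This is what makes the constants of Section 5 exact.

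## 4. A Bound in Terms of Sparsity

Corollary 3.2 takes no advantage of cancellation among walks with the same ends. When $m$ is much smaller than $d^2$, a better estimate can be obtained.

For a complex matrix $T$, let $\|T\|_4=\|TT^*\|_F^{1/2}$ be the Schatten 4-norm. It satisfies $\|T_1T_2\|_F\le\|T_1\|_4\|T_2\|_4$. The next lemma is a case of Matsaev's theorem on triangular truncation [4]. We include the short argument, which goes back to Cotlar [3], to fix the constant.

**LEMMA 4.1.** *If $Z$ is real with zero diagonal and $U$ is its strictly lower triangular part, then $\|U\|_4^2\le3\|Z\|_4^2$.*

*Proof.* Write $Z=U+V$ and $Y=U-V$. Then

$$YY^T=ZZ^T-2(UV^T+VU^T),\qquad YZ^T-ZY^T=2(UV^T-VU^T).$$

Since $UV^T$ is strictly lower triangular, the matrices $UV^T\pm VU^T$ have the same Frobenius norm. Hence $\|Y\|_4^2\le\|Z\|_4^2+2\|Y\|_4\|Z\|_4$, and so $\|Y\|_4\le(1+\sqrt2)\|Z\|_4$. Now use $U=(Z+Y)/2$ and $(1+1/\sqrt2)^2<3$. □

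Define the norm

$$[T]=\max\bigl\{\|X^{1/2}T\|_4:\ X=\operatorname{diag}(x),\ x\ge0,\ \|x\|=1\bigr\},$$

and let $\operatorname{row}(T)$ be the largest Euclidean length of a row of $T$. From $2x_ix_j\le x_i^2+x_j^2$ we get

$$\|X^{1/2}T\|_4^4=\sum_{i,j}x_ix_j|(TT^*)_{ij}|^2\le\sum_ix_i^2\sum_j|(TT^*)_{ij}|^2\le\|T\|^2\operatorname{row}(T)^2 .$$

Therefore

$$[T]^2\le\|T\|\operatorname{row}(T).\tag{4.1}$$

**LEMMA 4.2.** *Let $G$ include the nonzero set of $A$, and put $h=\beta\sqrt m$. Then*

$$\operatorname{spr}R_n\le14\,sh\,(4h)^{n-2},\qquad n\ge2.$$

*Proof.* We have $h\ge\rho$ by Lemma 2.1, since $m\ge d$. Take complex $\tau$ with $|\tau|=4h$. By Lemma 3.1,

$$|F|\le|B|\sum_{n\ge1}\bigl(|B|/|\tau|\bigr)^n,$$

and the sum has norm at most $1/3$. Thus $\operatorname{row}(F)\le\beta/3$, and $|\sigma_k|\ge4h-\beta/3\ge11h/3$.

Let $\varphi=\|\,|F|\,\|$, and choose a unit vector $x\ge0$ with $x^T|F|x=\varphi$. Since $F$ vanishes outside $\bar G$, the Cauchy–Schwarz inequality gives

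$$
\begin{aligned}
\varphi&\le\Bigl(\sum_{(i,j)\in\bar G}x_ix_j\Bigr)^{1/2}\|X^{1/2}E\Sigma^{-1}E^TX^{1/2}\|_F\\
&\le\sqrt m\,\|\Sigma^{-1}\|\,[E]^2\le\frac3{11\beta}[E]^2 .
\end{aligned}\tag{4.2}
$$

Write $E=L+T$, where $L$ is the strictly lower part of $B$ and $T$ is the strictly lower part of $F$ restricted to $G$. Apply Lemma 4.1 to each matrix $X^{1/2}B$, and then use (4.1). This gives

$$[L]^2\le3[B]^2\le3s\beta,\qquad[T]^2\le\varphi\beta/3 .$$

Substitution in (4.2) yields $\sqrt{11\varphi}\le3\sqrt s+\sqrt\varphi$, so that $\varphi\le7s/4$.

Since $|R|\le|F|$, we have $\|R\|\le7s/4$ on the circle $|\tau|=4h$. Cauchy's estimate for the coefficients of (3.1) gives $\|R_n\|\le7sh(4h)^{n-2}$, and the lemma follows. □

## 5. Comparison with the Jacobi Splitting

Suppose that $G$ includes the nonzero set of $A$. By Corollary 3.2 and Lemma 4.2, the bound

$$\operatorname{spr}R_n\le svr^{n-2},\qquad n\ge2,\tag{5.1}$$

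holds for each of the pairs

$$(v,r)=\Bigl(\frac{\rho^2}s+\frac\rho2,\ \rho\Bigr),\qquad(v,r)=(14h,\ 4h).$$

In both cases $v\ge r\ge\rho\ge s/2$. Choose the pair for which $v+3r/2$ is smaller. This smaller value is the number $\alpha_*$ of (1.1).

Let $\alpha\ge\alpha_*$. Then $\tau>r\ge\rho$, so the factorization is positive. Put

$$u=\tau-r,\qquad\Delta=sv/u .$$

Summing (3.1) and its derivative with respect to $\alpha$, we find

$$\operatorname{spr}R\le\Delta,\qquad\operatorname{spr}R'\le\Delta/u.\tag{5.2}$$

Since $v/u<(\alpha_*-r)/(\alpha-r)\le\alpha_*/\alpha$, we also have

$$\Delta<s\alpha_*/\alpha\le s<\alpha.\tag{5.3}$$

Write $H=A+W$ with $W=\alpha I+R$, and let $w_-$ and $w_+$ be the extreme eigenvalues of $W$. Because $R$ has zero diagonal,

$$0<\alpha-\Delta\le w_-\le\alpha\le w_+,\qquad w_+-w_-\le\Delta .$$

Let $\omega_1\ge\dots\ge\omega_N$ be the eigenvalues of $A^{-1/2}WA^{-1/2}$. As a quadratic form this matrix lies between $w_-A^{-1}$ and $w_+A^{-1}$. Hence

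$$w_-\le\lambda_i\omega_i\le w_+,\qquad\mu_i(\alpha)=\frac\tau{1+\omega_i},\tag{5.4}$$

and consequently

$$K(\alpha)=\frac{1+\omega_1}{1+\omega_N}\le K(A)\,\frac{\lambda_1+w_+}{\lambda_N+w_-}.\tag{5.5}$$

Thus the splitting improves on Jacobi as soon as $W$ is positive definite and $\operatorname{spr}R<s$. The remainder never has to be compared with $\lambda_1$, which is why ill-conditioning does not force a large shift.

**THEOREM 5.1.** *Let $A$ be symmetric positive definite, not diagonal, and scaled to unit diagonal. Let $G$ include the nonzero set of $A$. Then the number $\alpha_*$ of (1.1) satisfies $\alpha_*<\min\{3d,\,20\sqrt{m\lambda_N}\}$ and has the following properties.*

(a) *For $\alpha\ge\alpha_*$ the factorization is positive, and*

$$K(\alpha)<K(A)\Bigl[1-\Bigl(1-\frac{\alpha_*}\alpha\Bigr)\frac s{\alpha+\lambda_N}\Bigr]\le K(A).\tag{5.6}$$

(b) *$K(\alpha)$ is strictly increasing for $\alpha\ge2\alpha_*$.*

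(c) *Let $\lambda_i\ne1$. For $\alpha\ge2\alpha_*s/|\lambda_i-1|$, the eigenvalue $\mu_i(\alpha)$ lies strictly between $1$ and $\lambda_i$. On this interval it is strictly increasing if $\lambda_i>1$ and strictly decreasing if $\lambda_i<1$.*

*Proof.* The bound on $\alpha_*$ follows from Lemma 2.1. The last fraction in (5.5) equals

$$1-\frac{s-(w_+-w_-)}{\lambda_N+w_-}\le1-\frac{s-\Delta}{\lambda_N+\alpha},$$

so (a) follows from (5.3).

The other two parts need three preliminary facts. First, a real analytic family of symmetric matrices has analytic eigenvalues and eigenvectors (Rellich's theorem [6, Chapter II, §6]). The ordered eigenvalues $\omega_i$ are therefore continuous and piecewise analytic. Except at isolated values of $\alpha$, there are unit vectors $x_i$ with $Wx_i=\omega_iAx_i$ and

$$\frac d{d\alpha}\log(1+\omega_i)=\frac{x_i^TW'x_i}{x_i^THx_i}.\tag{5.7}$$

It suffices to determine the signs of derivatives away from the isolated values.

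Second, $x_i^TAx_i=\lambda_i\,(x_i^TWx_i)/(\lambda_i\omega_i)$, and both $x_i^TWx_i$ and $\lambda_i\omega_i$ lie in $[w_-,w_+]$. Hence

$$|x_i^TAx_i-\lambda_i|\le\lambda_i\Delta/w_-.\tag{5.8}$$

Third, if $t\ge1$ and $\alpha\ge2t\alpha_*$, then

$$\Delta\Bigl(1+\frac{\lambda_1+\lambda_N}{w_-}+\frac{\alpha+\lambda_N}u\Bigr)<\frac st.\tag{5.9}$$

To see this, note that $\alpha\ge2tv+3r$. Thus $u\ge2tv+2r+1$ and $w_-\ge\alpha-s\ge2tv$. By (2.1), $\lambda_1+\lambda_N\le2+r$ and $\alpha+\lambda_N\le u+2r$. The left side of (5.9) is therefore at most

$$\frac{sv}u\Bigl(2+\frac{2+3r}{2tv}\Bigr)=\frac st\cdot\frac{2tv+1+3r/2}u<\frac st .$$

To prove (b), use (5.8) to write

$$
\begin{aligned}
x_1^THx_1&\le a_1:=\lambda_1+w_++\lambda_1\Delta/w_-,\\
x_N^THx_N&\ge a_N:=\lambda_N+w_--\lambda_N\Delta/w_- .
\end{aligned}
$$

By (5.9) with $t=1$, we have $a_N-a_1>(\alpha+\lambda_N)\Delta/u$. Since $a_1>0$ and $a_N\le\alpha+\lambda_N$, it follows that $0<a_1/a_N<1-\Delta/u$.

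Let $\kappa_-$ and $\kappa_+$ be the extreme eigenvalues of $W'=I+R'$. Then $\kappa_+\ge1$ and $\kappa_+-\kappa_-\le\Delta/u$. Thus $\kappa_-/\kappa_+\ge1-\Delta/u>a_1/a_N$, and (5.7) gives

$$\frac d{d\alpha}\log K(\alpha)\ge\frac{\kappa_-}{a_1}-\frac{\kappa_+}{a_N}>0 .$$

To prove (c), put $g=\lambda_i-1$ and apply (5.9) with $t=s/|g|\ge1$. Since $\lambda_1+\lambda_N>1$ and $w_-\le\alpha$, we obtain

$$\Delta<|g|,\qquad\Delta<\alpha|g|,\qquad\Delta\Bigl(1+\frac{\lambda_i}{w_-}+\frac\tau u\Bigr)<|g|.\tag{5.10}$$

By (5.4), $\lambda_i\omega_i=\alpha+\delta$ with $|\delta|\le\Delta$, so that $\mu_i(\alpha)=\tau\lambda_i/(\tau+g+\delta)$. Hence $\lambda_i-\mu_i(\alpha)$ has the sign of $g+\delta$, and $\mu_i(\alpha)-1$ has the sign of $\alpha g-\delta$. By (5.10), both have the sign of $g$.

Finally, (5.4) and (5.7) show that $\mu_i'(\alpha)$ has the sign of

$$x_i^THx_i-\tau x_i^TW'x_i=(x_i^TAx_i-1)+x_i^TRx_i-\tau x_i^TR'x_i .$$

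By (5.2), (5.8), and (5.10), this number differs from $g$ by less than $|g|$. □

At the shift $2\alpha_*$ the theorem guarantees

$$K(2\alpha_*)<K(A)\Bigl(1-\frac s{4\alpha_*+2\lambda_N}\Bigr).\tag{5.11}$$

The comparison with Jacobi also holds when some entries of $A$ are discarded.

**COROLLARY 5.2.** *Let $A$ be as above, let $G$ be any nonzero set, and let $B_0$ be the part of $B$ outside $G$. Suppose that $\eta=1-\operatorname{spr}(B_0)/s>0$. Then for $\alpha\ge(\rho^2/s+2\rho)/\eta$ the factorization is positive and $K(\alpha)<K(A)$.*

*Proof.* Take $v=\rho^2/s+\rho/2$. Then $u=\tau-\rho>v/\eta$, so Lemma 3.1 applies. Since $R_1=B_0$, Corollary 3.2 gives

$$\operatorname{spr}R\le(1-\eta)s+sv/u<s\le\alpha .$$

Thus $W$ is positive definite, and (5.5) gives the result. □

## 6. Sharpness of the Bounds

Say that a shift $\alpha>-1$ *fails* if the factorization is not positive, or if it is positive and $K(\alpha)>K(A)$. Any shift that fails is a lower bound for $\alpha_u$.

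**(a) *A signed cube.*** The first example is, up to ordering and changes of sign, the signed hypercube of Huang [5]. We order it so that its lower triangular part has large norm.

**LEMMA 6.1.** *For each $\ell\ge1$ there is a symmetric matrix $C_\ell$ with zero diagonal, $C_\ell^2=I$, and $\ell$ nonzeros $\pm\ell^{-1/2}$ in each row. It has a unit eigenvector $z=C_\ell z$ with the following property. If $0<\tau<\ell/16-2$ and the factorization of $\tau I-C_\ell$ with no fill-in is positive, then $z^THz>\tau+1$.*

*Proof.* Index the rows by binary strings $x=(x_1,\dots,x_\ell)$ in lexicographic order. Let $g_jx$ be obtained from $x$ by complementing bits $j,\dots,\ell$. Let $T_j$ have the entry $2x_j-1$ in position $(x,g_jx)$ and zeros elsewhere. Then $T_j^T=-T_j$ and $T_j^2=-I$, and every nonzero of $T_j$ below the diagonal is $+1$. For $i<j$, the map $g_i$ changes bit $j$, while $g_j$ leaves bit $i$ fixed. Hence $T_iT_j=-T_jT_i$.

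Each $g_j$ changes the last bit, so $\Gamma=\operatorname{diag}(2x_\ell-1)$ anticommutes with every $T_j$. Therefore

$$C_\ell=\ell^{-1/2}\,\Gamma(T_1+\dots+T_\ell)$$

is symmetric, satisfies $C_\ell^2=I$, and has a bipartite graph. Let $y$ be the unit vector that is constant and positive on $\{x_\ell=1\}$ and zero elsewhere. Then $z=(y+C_\ell y)/\sqrt2$ is a unit vector with $C_\ell z=z$.

Let $L$ be the strictly lower part of $C_\ell$, and let $\zeta(x)$ be the number of zero bits of $x$. A string $x$ has $\zeta(x)$ neighbors that come after it. If $x_\ell=0$, this gives $(L^Tz)_x=\zeta(x)2^{-\ell/2}\ell^{-1/2}$. The mean of $\zeta$ over these $2^{\ell-1}$ strings exceeds $\ell/2$. Consequently

$$\|L^Tz\|^2\ge\ell/8 .$$

The graph has no triangles, so $E=L$ in (2.2). In a positive factorization the pivots satisfy $\tau-4/\tau\le\sigma_i\le\tau$. Indeed, the lower bound is trivial for $\tau\le2$, while for $\tau>2$ induction gives $\sigma_i\ge\tau-2/\tau\ge\tau/2$, because the rows of $L$ have length at most 1. It follows that

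$$z^THz=z^T\Sigma z-1+z^TL\Sigma^{-1}L^Tz\ge\tau-1+\frac{\ell/8-4}\tau>\tau+1.\qquad\square$$

The matrix $C_1$ is $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The factorization of $\tau I-C_1$ is complete, so a unit vector $z'=-C_1z'$ satisfies

$$z'^THz'=\tau+1.\tag{6.1}$$

**(b) *The order of the shift.*** These two blocks show that the bound $\min\{3d,20\sqrt{m\lambda_N}\}$ can be improved by at most a constant factor.

**THEOREM 6.2.** *Let $G$ be the nonzero set of $A$.*

(i) *For $0<\theta<1$, the matrix $A=I-\theta(C_d\oplus C_1)$ has extreme eigenvalues $1\pm\theta$, and every shift with $0<1+\alpha<\theta(d/16-2)$ fails.*

(ii) *There is an absolute constant $c>0$ with the following property. Let $d_0\le m_0$ and $\Lambda\ge2$, and suppose that $w=\min\{d_0,\sqrt{m_0\Lambda}\}\ge1/c$. Then there is a positive definite $A$ with unit diagonal, $d\le d_0$, $m\le m_0$, and $\lambda_N\le\Lambda$, for which every $\alpha\in[0,cw]$ fails.*

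*Proof.* The recurrence (2.2) is homogeneous in $(\tau,B)$. Part (i) therefore follows from Lemma 6.1, (6.1), and (2.4).

For (ii), let $C=C_\ell\oplus C_1$ with $\ell\ge96$. Let $\Pi$ be the $k\times k$ projection whose entries all equal $1/k$, and put

$$A=\tfrac k2(I-C)\otimes\Pi+\tfrac12I .$$

This matrix has unit diagonal, $\lambda_1=\frac12$, and $\lambda_N=k+\frac12\le2k$. Also $d\le2k\ell$ and $m\le k(\ell^2+1)\le2k\ell^2$. With $\tau_0=1+(2\alpha+1)/k$,

$$A+\alpha I=\tfrac k2(\tau_0I-C)\otimes\Pi+(\alpha+\tfrac12)I\otimes(I-\Pi).$$

The set $G$ is a union of full $k\times k$ blocks. Eliminating the unknowns of one block therefore amounts to one step of block elimination, followed by deletion of the blocks outside $G$. These steps act separately on the ranges of $\Pi$ and $I-\Pi$.

Let $\sigma_i$ and $H_0$ belong to the factorization of $\tau_0I-C$. The pivot blocks are $\frac k2\sigma_i\Pi+(\alpha+\frac12)(I-\Pi)$. If the factorization of $A+\alpha I$ is positive, then every $\sigma_i$ is positive and

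$$H=\tfrac k2H_0\otimes\Pi+(\alpha+\tfrac12)I\otimes(I-\Pi).$$

Apply (2.4) to the tensor products of $z$ and $z'$ with the constant unit vector. It shows that $\alpha\ge0$ fails whenever $\tau_0<\ell/16-2$. Since $\ell\ge96$, this covers $0\le\alpha<k\ell/64-\frac12$.

It remains to choose $k$ and $\ell$. Let $c_0=2\cdot96^2$, assume $w\ge c_0$, and take $k=\lfloor\min\{\Lambda/2,\,w/c_0\}\rfloor\ge1$. Let $\ell$ be the largest integer with $2k\ell\le d_0$ and $2k\ell^2\le m_0$. Then $\ell\ge96$, because $c_0k\le w\le d_0\le m_0$. Since $2\ell$ violates one of the two constraints, either

$$4k\ell>d_0\ge w\qquad\text{or}\qquad8(k\ell)^2>km_0\ge w^2/(2c_0).$$

In both cases $k\ell\ge w/(4\sqrt{c_0})$, which proves (ii) for a sufficiently small $c$. □

Letting $\theta\to1$ in (i), we see that $3d$ cannot be replaced by any number below $d/16-3$. These failures are not merely breakdowns, since the factorization is positive for $1+\alpha>\rho=\theta\sqrt d$. If $\theta=d^{-3/4}$, the off-diagonal absolute row sums are at most $d^{-1/4}$, yet every shift with $0\le\alpha\le d^{1/4}/16-3$ fails. Thus diagonal dominance places no bound on $\alpha_u$.

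**(c) *The leading constants.*** Put $q=\rho^2/s$. When $\rho/s\to\infty$ we have $\alpha_*\le(1+o(1))q$. Theorem 5.1 then gives improvement from $(1+o(1))q$ onward and monotonicity from $(2+o(1))q$ onward. If also $q/\lambda_N\to\infty$, then (5.11) gives a relative gain of at least $(1-o(1))s/(4q)$. One family attains all three constants.

**THEOREM 6.3.** *Let $0<\theta<1$ and $0<\varepsilon<1$. There are matrices $A$ with unit diagonal, extreme eigenvalues $1\pm\theta$, and $\rho$ arbitrarily large, together with sets $G$ that include their nonzero sets, such that:*

(i) *every shift with $-1<\alpha\le(1-\varepsilon)q$ fails;*

(ii) *every $\alpha>-1$ for which the factorization is positive satisfies*
$$K(\alpha)\ge K(A)\Bigl(1-(1+\varepsilon)\frac s{4q}\Bigr);$$

(iii) *$K(\alpha)$ is defined but not increasing on $[(2-\varepsilon)q,\infty)$.*

*Proof.* Let $p\equiv3\pmod4$ be a large prime and $\chi$ the Legendre symbol, so that $\chi(-1)=-1$. All limits are taken as $p\to\infty$. Define a matrix $Q$, indexed by $\mathbb F_p^2$, by

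$$Q_{yx}=\chi(t)\quad\text{if }y-x=(t,t^2),\qquad Q_{yx}=0\quad\text{otherwise}.$$

This convolution matrix is normal, with eigenvalues $\sum_t\chi(t)e^{2\pi i(\xi_1t+\xi_2t^2)/p}$. Such a sum is zero if $\xi_1=\xi_2=0$. Otherwise its modulus is at most $2\sqrt p$, by Weil's theorem [13]. Hence $\|Q\|\le2\sqrt p$.

Call the set of points with a given second coordinate a *line*. Since the terms with $t$ and $-t$ cancel, $Q^T$ annihilates every vector that is constant on each line.

For $t\ne t'$, the difference $(t-t',\,t^2-t'^2)$ determines $t$ and $t'$. Each off-diagonal entry of $S=QQ^T$ is therefore either zero or a single product $\chi(t)\chi(t')$. The two points lie on the same line exactly when $t'=-t$. Counting the pairs $(t,t')$, we find that each row of $S$ has $(p-1)(p-3)/2$ entries $+1$, and equally many entries $-1$, that join points on different lines.

Let $P_{yy'}=1/(p-1)$ for distinct points on a common line, and let $P_{yy'}=0$ otherwise. Put

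$$B_\pm=\begin{pmatrix}0&Q^T/(4\sqrt p)\\Q/(4\sqrt p)&\pm P\end{pmatrix}.$$

On vectors $(0,y)$ with $y$ constant on each line, $B_\pm$ acts as $\pm I$. On the orthogonal complement its norm is at most $\frac12+\frac1{p-1}\le1$. Let $z_\pm$ be the unit vector $(0,y)$ with all entries of $y$ equal to $1/p$, so that $B_\pm z_\pm=\pm z_\pm$. The nonzero set for $B_\pm$ consists of all positions except those $(y,y')$ in the second diagonal block for which $y$ and $y'$ lie on different lines and $S_{yy'}=\pm1$, with the sign matching the subscript.

Let $\gamma=(p-1)/(4\sqrt p)$ and $\ell=\lfloor\gamma^2\rfloor$, and take

$$A=I-\theta\,(B_+\oplus B_-\oplus C_\ell\oplus C_1),$$

with no fill-in in the last two blocks. Then $s=2\theta$ and $\theta\gamma\le\rho\le\theta(\gamma+1)$. Thus $q=(1+o(1))\theta\ell/2$.

For large $p$ we have $q/9<\theta(\ell/16-2)$. The last two blocks then show, as in Theorem 6.2(i), that every shift with $\tau<q/9$ fails.

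Now let $\tau\ge q/9$, so that $x=q/\tau\le9$. All the following estimates are uniform in such $\tau$. We have $\rho/\tau=o(1)$, so the factorization is positive. Points on different lines have no common neighbor in the graph of $P$. Hence (3.2) gives

$$z_\pm^TR_2z_\pm=\pm\frac{\theta^2}{16p}\cdot\frac{(p-1)(p-3)}2=\pm(1+o(1))\frac{\rho^2}2 .$$

By Corollary 3.2, the later terms of (3.1) have total norm at most $\rho^3/(\tau(\tau-\rho))=o(\rho^2/\tau)$. Since $\rho^2/\tau=sx$, we obtain

$$z_\pm^THz_\pm=\tau\mp\frac s2\bigl(1-x+o(1)\bigr).$$

Inequality (2.4) now yields

$$\frac{K(\alpha)}{K(A)}\ge1-\frac sq\,x\bigl(1-x+o(1)\bigr).\tag{6.2}$$

In the range of (i), $x$ exceeds 1 by a fixed amount, so the right side exceeds 1. Part (ii) follows from $x(1-x)\le\frac14$.

For (iii), put $\alpha_1=(2-\varepsilon)q$ and $\alpha_2=2q+4\rho$. At $\alpha_1$, the product $x(1-x)$ tends to a limit smaller than $\frac14$. On the other hand, (5.6) gives $K(\alpha_2)/K(A)\le1-(\frac14-o(1))s/q$. By (6.2), $K(\alpha_1)>K(\alpha_2)$ for large $p$. □

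The constants 1 and 2 remain best possible when $G$ is required to equal the nonzero set of $A$. To see this, insert small nonzero entries symmetrically in the unused positions of $G$. The numbers $\rho$, $s$, $K(A)$, and $K(\alpha)$ for fixed $\tau>\rho$ vary continuously. The strict inequalities $K((1-\varepsilon)q)>K(A)$ and $K(\alpha_1)>K(\alpha_2)$ are therefore preserved.

**(d) *Eigenvalues near 1.*** The factor $1/|\lambda_i-1|$ in Theorem 5.1(c) is also necessary. For $0<g\le1/40$, take no fill-in and

$$B=\begin{pmatrix}0&C\\C&0\end{pmatrix},\qquad C=\frac14\begin{pmatrix}1+2g&1-2g\\1-2g&1+2g\end{pmatrix}.$$

The eigenvalues of $A$ are $\frac12$, $1-g$, $1+g$, $\frac32$, and $\alpha_*\le\frac54$. The only nonzeros of $R$ are in positions $(3,4)$ and $(4,3)$, and they equal $\delta=(\frac14-g^2)/(2\tau)$.

Both $A$ and $H$ commute with the permutation $(1\,2)(3\,4)$, so the eigenproblem splits into an even and an odd part. The vectors $(1,1,-1,-1)$ and $(1,-1,-1,1)$, one from each part, have Rayleigh quotients

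$$\frac{3\tau/2}{\tau+1/2+\delta/2}\qquad\text{and}\qquad\frac{\tau(1+g)}{\tau+g-\delta/2}.$$

Both exceed $1+g$ when $2\le\tau\le1/(20g)$. Thus $\mu_3(\alpha)>\lambda_3$ throughout this range.

## 7. Conclusion

For a nondiagonal positive definite matrix whose nonzero positions are retained, the threshold in Manteuffel's theorem can be fixed before the factorization begins. The shift $3d$ gives a smaller condition number than the Jacobi splitting, and the condition number increases from $6d$ onward. The worst-case order is $\min\{d,\sqrt{m\lambda_N}\}$, and the leading terms $\rho^2/s$ and $2\rho^2/s$ cannot be lowered. On the family of Theorem 6.3, the a priori shift $2\alpha_*$ achieves asymptotically the largest gain available from any shift $\alpha>-1$.

These shifts are far larger than those that performed best in the experiments of [9]. Section 6 shows that a guarantee of smaller order would require more information about $A$ than the quantities used here. The best coefficient of $d$ for improvement on Jacobi lies between $1/16$ and $3$, and its value remains open.
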